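# Sharp Query Cost Bounds for Convex Indexes on Unstable Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shaft, Goldstein and Beyer showed that convex index structures scan a Euclidean data set of fixed size when the ratio of the farthest to the nearest distance tends to 1. We remove the restriction on the size and determine what happens for every constant ratio. As in their report, the query and the $n$ data points are independent samples from one distribution. The cost of a query is the number of points fetched plus the number of convex regions tested.

Let $1\le c<\sqrt2$, and let $j$ be the least integer with $c^2<2-2^{-j}$. For every Euclidean distribution in every dimension, the probability that a query has ratio at most $c$ and cost at most $T$ is $O(T^j/n)$. The resulting cost bound $n^{1/j}$ is attained for every such $c$, while ratio $\sqrt2$ allows logarithmic cost. For $\ell_p$ distances we show that the boundary between polynomial and logarithmic cost lies at ratio $\min\{2^{1/p},2^{1-1/p}\}$. For exponentially many uniform points on a Euclidean sphere we find the exact cost exponent of the best convex index.

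## 1 Instability Theorems

This section fixes the notation and states the earlier results, without proofs.

**Definition 1** *The query $Q=P_0$ and the data points $P_1,\dots,P_n$ are independent samples from a distribution $F$ on $\mathbb R^m$. The distance $d$ is Euclidean, except in Section 5. DMIN and DMAX are the smallest and largest of the distances $d(P_i,Q)$, $1\le i\le n$.*

*For $c\ge1$ and $\beta\ge 0$, the query is **$(c,\beta)$-unstable** if at most $\beta n$ data points are farther from it than $c\,\mathrm{DMIN}$.*

Beyer et al. [1] proved that, for fixed $n$, concentration of the distance between two samples implies $\mathrm{DMAX}/\mathrm{DMIN}\to1$ in probability. The consequence for indexing is Theorem 2 of [2].

**Theorem 1 (Shaft, Goldstein, Beyer [2])** *Fix $n$, and take a sequence of distributions for which $\mathrm{DMAX}/\mathrm{DMIN}\to1$ in probability. With probability tending to 1, a convex index whose sets have at least two points fetches all the data.*

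Its proof needs all pairwise distances to agree within a factor $\sqrt5/2$, and obtains this by using that $n$ is fixed. Shaft and Ramakrishnan [3] developed the theory further, still for fixed $n$, and left open the rate at which indexes degrade. Weber, Schek and Blott [4] analyzed partitioning methods on uniform data.

The later bounds for growing $n$ that we know of restrict both the distribution and the index. Pestov [5] proved an $\Omega(n^{1/4})$ bound for metric trees. He assumes Gaussian concentration of measure, a bound on VC dimension, and $n$ superpolynomial but subexponential in $m$. Volnyansky and Pestov [6] treated pivot tables under concentration of measure. Both models allow nonconvex regions, so our results do not contain theirs. Bazzani and Dasgupta [7] showed that a k-d tree visits every leaf, for bounded densities on the cube and $m=\Omega(\log n)$.

Theorem 2 below extends Theorem 1 to all $n$. Theorems 3 and 4, our main result, give the optimal exponent for every constant ratio, with no assumption on $F$. Theorem 5 treats other norms, and Theorem 6 answers the rate question of [3] on the sphere.

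## 2 Convex Index Structures

A convex index stores sets of data points, each with a convex region that contains it. Fix $\theta\in(1/\sqrt2,1]$. A search obeys the following rules:

- It may fetch a data point, or test the region of a set.
- It may discard a tested set only if the region misses the closed ball of radius $\theta\,\mathrm{DMIN}$ around $Q$.
- It ends when every data point has been fetched or lies in a discarded set.

For $\theta=1$ this is the rule of [2]. For $\theta<1$ it covers the usual pruning rule for $(1/\theta)$-approximate search. COST is the number of fetches and tests. The sets may overlap and may be chosen after seeing the data, and storage is unlimited.

A test counts as one step however complicated the region is. Our upper bounds therefore show that the lower bounds are sharp in this model; they are not claims about running time.

**Definition 2** *COVER is the least number of groups in a partition of the data points such that the convex hull of each group is at distance at least $\theta\,\mathrm{DMIN}$ from $Q$.*

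Make each fetched point a group, and assign each remaining point to one discarded set. This shows that $\mathrm{COST}\ge\mathrm{COVER}$ for every convex index.

Following [2], we let each $P_i$ act as a query against the other $n$ points. Write $r_i$ for its nearest neighbor distance and $\mathrm{COVER}_i$ for its value of COVER. Thus $r_0=\mathrm{DMIN}$. Indices $i$ and $l$ are **$u$-linked** if
$$d^2(P_i,P_l)\le u\min\{r_i^2,r_l^2\}.$$

**Lemma 1** *Let $C$ be a compact convex set at distance at least $\theta r_i$ from $P_i$, and let $z$ be its point closest to $P_i$. Every $x\in C$ satisfies*
$$d^2(x,z)\le d^2(x,P_i)-\theta^2r_i^2 .$$
*If $P_l\in C$ and $l$ is $u$-linked to $i$, where $u\ge1$, then $d^2(P_l,z)\le(u-\theta^2)r_l^2$.*

**Proof** Convexity gives $\langle x-z,P_i-z\rangle\le0$, so $d^2(x,P_i)\ge d^2(x,z)+d^2(z,P_i)$. For the second claim, put $\mu=\min\{r_i^2,r_l^2\}$. Then $d^2(P_l,z)\le u\mu-\theta^2\mu\le(u-\theta^2)r_l^2$. ■

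We also use the variance identity, familiar from the bounds of Jung and Rankin. For weights $\lambda_i\ge0$ with sum 1 and any point $y$,
$$\sum_i\lambda_i d^2(x_i,y)=d^2\Big(\sum_i\lambda_ix_i,\;y\Big)+\frac12\sum_{i,l}\lambda_i\lambda_l\,d^2(x_i,x_l).\tag{1}$$

## 3 Scan Theorem

We first show that a small constant ratio forces nearly all points to be fetched, for any $n$.

**Theorem 2** *The following hold for all $F$, $m$, $n$ and $c\ge1$.*

*(a) Let $\theta=1$ and $c\le1.09$. If every set of the index has at least two points, the expected fraction of points not fetched is at most $2P[\mathrm{DMAX}>c\,\mathrm{DMIN}]$.*

*(b) Let $\kappa=c^2-\theta^2<1/2$ and $K=\lfloor1/(1-2\kappa)\rfloor$. Suppose the data are split into disjoint pages of at least $B>K$ points, and every set of the index is a union of pages. The expected fraction of points not fetched is at most*
$$\frac{2B}{B-K}\,P[d(P_1,Q)>c\,\mathrm{DMIN}].$$

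For fixed $n$, part (a) and Markov's inequality give Theorem 1.

**Proof**

**Part 1:** Fix $i\ge1$. Suppose that both $Q$ and $P_i$, used as queries, have farthest distance at most $c$ times their nearest distance. By symmetry this fails with probability at most $2P[\mathrm{DMAX}>c\,\mathrm{DMIN}]$.

If $r_0=0$, all points equal $Q$ and nothing is discarded. Otherwise, suppose a discarded set contains $P_i$ and another point $P_l$. By Lemma 1 both lie within $r_0\sqrt{c^2-1}$ of one point. Hence
$$r_0/c\le d(P_i,Q)/c\le r_i\le d(P_i,P_l)\le2r_0\sqrt{c^2-1}.$$
This is impossible, since $4c^2(c^2-1)<1$. So $P_i$ is fetched, which proves (a).

**Part 2:** Call $P_i$ *good* if $i$ is $c^2$-linked to $0$, and *bad* otherwise. Exchanging $P_i$ with $Q$ shows that $P_i$ is bad with probability at most $2P[d(P_1,Q)>c\,\mathrm{DMIN}]$.

Suppose a discarded set has $k\ge1$ good points. None equals $Q$, so each has $r_i>0$. Apply (1) to these points, with equal weights and with $y$ the point $z$ that Lemma 1 gives for their hull:
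$$\frac{\kappa}{k}\sum r_i^2\ \ge\ \frac1k\sum d^2(P_i,z)\ \ge\ \frac{k-1}{2k^2}\sum r_i^2 .$$
Therefore $k\le K$. A page with an unfetched point lies in a discarded set, so at least a fraction $(B-K)/B$ of its points are bad. Summing over these pages and taking expectations proves (b). ■

## 4 Performance Theorem

We now allow larger ratios and arbitrary sets. Define
$$c_j^2=2\theta^2-(2\theta^2-1)2^{-j}\qquad(j\ge0).$$
Thus $c_0=1$, $c_{j+1}^2=\theta^2+c_j^2/2$, and $c_j$ increases to $\theta\sqrt2$.

**Theorem 3** *Let $j\ge1$ and $1\le c<c_j$. There is a constant $A$, depending only on $c$, $j$ and $\theta$, such that for all $F$, $m$, $n$, all $\beta\ge0$ and $T\ge1$, and every convex index,*
$$P\big[\,Q\text{ is }(c,\beta)\text{-unstable and }\mathrm{COST}\le T\,\big]\le2\beta+\frac{A\,T^j}{n}.$$

In particular, if $\mathrm{DMAX}\le c\,\mathrm{DMIN}$ with probability tending to 1, the cost is $\Omega(n^{1/j})$ with probability as close to 1 as we wish. If the query comes instead from a distribution with density at most $D$ relative to $F$, a change of measure multiplies the bound by $D$.

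**Proof** We take $A\ge1$. If $T\ge(1-\beta)n$, the right side is at least 1, so assume $T<(1-\beta)n$. An unstable query with $\mathrm{DMIN}=0$ coincides with at least $(1-\beta)n$ data points, and these cannot be discarded. Hence the event in the theorem implies $r_0>0$.

Let $W$ be the set of $i\in\{0,\dots,n\}$ such that $r_i>0$, $\mathrm{COVER}_i\le T$, and $P_i$ is $(c,\beta)$-unstable as a query. The probability to be bounded is at most
$$P[0\in W]=\mathbf E|W|/(n+1).$$
We bound $|W|$ for every outcome. Assume $W$ is nonempty. Let $\Delta(u)$ be the largest number of elements of $W$ that are $u$-linked to a single $i\in W$, counting $i$ itself.

**Part 1:** We show that $|W|\le\Delta(c^2)+2\beta n$.

If $i,l\in W$ are not $c^2$-linked, then $d(P_i,P_l)$ exceeds $cr_i$ or $cr_l$. Each $i\in W$ has at most $\beta n$ points beyond distance $cr_i$. So $W$ contains at most $|W|\beta n$ unlinked pairs, and some element belongs to at most $2\beta n$ of them.

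**Part 2:** Fix $\eta>0$, and put
$$L=\Big\lceil\frac{\log4}{\log(1+\eta)}\Big\rceil,\qquad A_0=1+L\Big(1+\frac1\eta\Big),\qquad g(u)=2(1+\eta)^2(u-\theta^2).$$
We show that
$$\Delta(u)\le A_0T\,\Delta(g(u))\qquad\text{for }1\le u\le2.\tag{2}$$

We may assume $\Delta(u)>1$. Let $i$ attain $\Delta(u)$, and consider the other $\Delta(u)-1$ elements $l\in W$ linked to it. Both $r_i$ and $r_l$ are at most $d(P_i,P_l)$, so $r_l^2\in[r_i^2/2,\,2r_i^2]$. Cover this range by $L$ intervals of the form $[b,(1+\eta)b]$.

Classify the elements $l$ by their interval and by their group in a partition attaining $\mathrm{COVER}_i$. Some class has $N\ge(\Delta(u)-1)/(LT)$ elements. Let $[b,(1+\eta)b]$ be its interval. By Lemma 1, the points of this class lie in a ball of squared radius
$$s^2=(u-\theta^2)(1+\eta)b .$$

By (1), the mean squared distance over ordered pairs in the class is at most $2s^2$. So some member $l$ has mean squared distance at most $2s^2$ to the class. By Markov's inequality, at least $N\eta/(1+\eta)$ members $l'$ satisfy
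$$d^2(P_l,P_{l'})\le2(1+\eta)s^2=g(u)\,b\le g(u)\min\{r_l^2,r_{l'}^2\}.$$
Thus $\Delta(u)\le1+LT(1+1/\eta)\Delta(g(u))$, which implies (2).

**Part 3:** Put $u_0=c^2$ and $u_{t+1}=g(u_t)$. When $\eta=0$, the map $g$ is increasing and sends $c_{t+1}^2$ to $c_t^2$. In that case $u_t<c_{j-t}^2$ for $0\le t\le j$. By continuity, we can fix $\eta>0$ for which these inequalities still hold.

Then $u_0,\dots,u_j$ are below 2, and $u_j<1$. For $0\le u<1$ we have $\Delta(u)=1$, because $d(P_i,P_l)\ge r_i>0$ for distinct $i,l\in W$. Apply (2) until the argument first falls below 1. This gives $\Delta(c^2)\le(A_0T)^j$.

By Part 1, $|W|\le2\beta n+(A_0T)^j$. The theorem follows with $A=A_0^j$. ■

The exponent and all the thresholds are optimal, including at the endpoints.

**Theorem 4** *For each $j\ge1$ there are distributions $F_n$, in dimensions growing with $n$, and tree indexes such that, with probability tending to 1,*
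$$\mathrm{DMAX}\le c_{j-1}\mathrm{DMIN}\qquad\text{and}\qquad\mathrm{COST}=O(n^{1/j}).$$
*The same is true with ratio $\theta\sqrt2$ and cost $O(\log n)$.*

**Proof** Fix integers $h\ge0$ and $M\ge2$. Choose a uniform word $w\in\{1,\dots,M\}^h\times\{1,\dots,n^2\}$ and map it to the point
$$\sum_{l=1}^{h+1}a_l\,e_{w_1\dots w_l}.$$
Here the vectors $e$ are orthonormal and indexed by prefixes, $a_{h+1}^2=1/2$, and $a_l^2=(c_{h+1-l}^2-c_{h-l}^2)/2$ for $l\le h$. Words that first differ at position $l$ are at distance $c_{h+1-l}$.

The index is the tree of prefixes of length at most $h$. The region of a node is the hull of its data points. Suppose $n/M^h\to\infty$. With probability tending to 1, the query's leaf holds between 1 and $2n/M^h$ data points, and no data point equals $Q$. Then $\mathrm{DMIN}=1$ and $\mathrm{DMAX}\le c_h$.

Fetch the query's leaf, and test the siblings of the nodes on the path to it. The points of a sibling at depth $l$ are at distance $c_{h+1-l}$ from $Q$, and within $c_{h-l}$ of each other. By (1), any convex combination of them has squared distance from $Q$ at least
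$$c_{h+1-l}^2-\tfrac12c_{h-l}^2\Big(1-\sum_i\lambda_i^2\Big)>\theta^2 .$$
So every sibling is discarded, and $\mathrm{COST}\le hM+2n/M^h$.

For the first claim take $h=j-1$ and $M=\lceil n^{1/j}\rceil$. For the second take $M=2$ and $h=\lfloor\log_2(n/\log n)\rfloor$. ■

For exact search, the least cost compatible with $\mathrm{DMAX}\le c\,\mathrm{DMIN}$ with high probability is therefore:

| $c^2$ | $[1,\frac32)$ | $[\frac32,\frac74)$ | $[\frac74,\frac{15}8)$ | $[2-2^{1-j},\,2-2^{-j})$ | $[2,\infty)$ |
|---|---|---|---|---|---|
| cost | $\Theta(n)$ | $\Theta(n^{1/2})$ | $\Theta(n^{1/3})$ | $\Theta(n^{1/j})$ | $O(\log n)$ |

## 5 Norm Theorem

In this section $d$ is the $\ell_p$ distance and $\theta=1$. Put $q=\max\{p,\,p/(p-1)\}$, with $q=\infty$ for $p=1$ and $p=\infty$. We show that $2^{1/q}$ takes the place of $\sqrt2$.

**Theorem 5** *(a) Let $1<p<\infty$ and $1\le c<2^{1/q}$. There are constants $k$ and $A$, depending only on $p$ and $c$, such that for all $F$, $m$, $n$, all $T\ge1$ and every convex index,*
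$$P[\mathrm{DMAX}\le c\,\mathrm{DMIN}\text{ and }\mathrm{COST}\le T]\le AT^k/n .$$

*(b) Let $1\le p\le\infty$ and $c>2^{1/q}$. There are distributions $F_n$, in growing dimensions, and tree indexes for which $\mathrm{DMAX}\le c\,\mathrm{DMIN}$ and $\mathrm{COST}=O(\log n)$ with probability tending to 1.*

So in $\ell_1$ and $\ell_\infty$, no constant ratio above 1 forces polynomial cost.

We need two known inequalities for $1<p<\infty$. The first goes back to Williams and Wells; see [8, Theorem 1.2]. For independent, identically distributed, finitely supported vectors $Z,Z'$,
$$\mathbf E\|Z-\mathbf EZ\|^p\le2^{-p/q}\,\mathbf E\|Z-Z'\|^p.\tag{3}$$
The second follows directly from Clarkson's inequalities [9]:
$$\Big\|\frac{y+y'}2\Big\|^q+\Big\|\frac{y-y'}2\Big\|^q\le\max\{\|y\|,\|y'\|\}^q.\tag{4}$$
Part 1 below uses the sequences of Brodskii and Milman from the theory of normal structure, where the constant $2^{1/q}$ is well known, together with James's argument on dyadic trees.

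**Proof**

**Part 1:** Let $D<2^{1/q}$ and $\varepsilon=1-2^{-1/q}D$. Choose $h$ with $h(\varepsilon/2)^q>D^q$, and put $k=2^h$. We show that no sequence $x_1,\dots,x_k$ of diameter at most $D$ has each $x_i$, $i<k$, at distance at least 1 from the hull of the later terms.

Suppose there is one, and translate it so that $x_1=0$. Halve the sequence repeatedly. Let the earlier and later halves of a block have centroids $y$ and $y'$. By (3), some term of the earlier half is within $1-\varepsilon$ of $y$. That term is at distance at least 1 from $y'$, so $\|y-y'\|\ge\varepsilon$.

By (4), passing from a block to one of its halves increases the $q$th power of the centroid's norm by at least $(\varepsilon/2)^q$. After $h$ steps we reach a term of norm greater than $D$, a contradiction.

**Part 2:** As in Theorem 3, we may assume $T<n$, which excludes $\mathrm{DMIN}=0$ from the event. Let $W$ consist of the $i$ such that $r_i>0$, $\mathrm{COVER}_i\le T$, and all other points are within $cr_i$ of $P_i$. It suffices to show that $|W|=O(T^k)$.

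Choose $\eta>0$ with $D=(1+\eta)c<2^{1/q}$. The numbers $r_i$, $i\in W$, agree within a factor $c$. So for some $L=L(c,\eta)$, a subset $V_1$ of size at least $|W|/L$ has them agreeing within a factor $1+\eta$. Rescale so that they lie in $[1,1+\eta]$. The points indexed by $V_1$ then have diameter at most $D$.

Given a nonempty $V_t$, pick $i\in V_t$ and put $x_t=P_i$. A partition attaining $\mathrm{COVER}_i$ splits the rest of $V_t$ into at most $T$ groups. Let $V_{t+1}$ be a largest one, or empty if nothing is left. Then $|V_t|\le1+T|V_{t+1}|$, and $x_t$ is at distance at least 1 from the hull of all later choices.

By Part 1, the process reaches an empty set at or before $V_k$. Hence $|W|\le LkT^k$, which proves (a).

**Part 3:** Choose $s<1$ with $2^{1/q}/s\le c$. We construct points $\phi(g,t)$, for $1\le g\le\lceil n/\log n\rceil$ and $1\le t\le n^2$, with these properties:

- Distinct points with the same $g$ are at distance $s$.
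- Points with different $g$ are at distance $2^{1/q}$.
- Each point is at distance at least 1 from the hull of all points with other values of $g$.

**Case 1:** $p\ge2$. Put $\phi(g,t)=a\,e_g+s2^{-1/p}e_{g,t}$, where the $e$ are distinct coordinate vectors and $a\ge0$ makes the norm 1. The first property is immediate. The others hold because points with different $g$ have disjoint supports.

**Case 2:** $p<2$. Take mutually independent random signs $\sigma_g$ and $\xi_{g,t}$. Let each $\sigma_g$ be uniform. Give the $\xi_{g,t}$ a common bias such that two of them differ with probability $(s/2)^p<1/2$. Put $\phi(g,t)=\sigma_g\xi_{g,t}$, an element of $L_p$ of a finite probability space. That space is isometric to some $\ell_p^m$.

The two distances are $s$ and $(2^p/2)^{1/p}=2^{1/q}$. A convex combination of points with other values of $g$ has mean zero and is independent of $\phi(g,t)$. Jensen's inequality then gives the third property.

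In both cases let $F_n$ be uniform on these points. Build a balanced binary tree over the values of $g$, with hulls as regions. With probability tending to 1, the query's leaf holds between 1 and $2\log n$ data points, none equal to $Q$. Then $\mathrm{DMIN}=s<1$ and $\mathrm{DMAX}\le c\,\mathrm{DMIN}$. Fetching that leaf and discarding the $O(\log n)$ siblings along its path proves (b). ■

## 6 Rate Theorem

We return to exact Euclidean search, and follow one distribution from the unstable range into the stable one. Let $F$ be uniform on the unit sphere of $\mathbb R^m$. Let $m\to\infty$ with
$$n^{2/m}\to\frac1{1-\rho^2},\qquad0<\rho<1.$$
Define
$$\tau=\frac{\rho^2+2\rho-1}2,\qquad\Lambda=\frac{1-\tau^2}{1-\rho^2}=\frac{(1+\rho)(3+\rho)}4 .$$
Note that $\tau<\rho$, and that $\tau$ has the sign of $\rho-(\sqrt2-1)$.

**Theorem 6** *(a) If $\rho<\sqrt2-1$, there is a $\gamma>0$ such that, with probability tending to 1, every convex index has $\mathrm{COST}\ge\gamma n$.*

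*(b) If $\rho\ge\sqrt2-1$, then for every $\varepsilon>0$, with probability tending to 1, every convex index has $\mathrm{COST}\ge\Lambda^{m/2}e^{-\varepsilon m}$. Moreover, there is a tree index with $O(n)$ nodes that has $\mathrm{COST}\le\Lambda^{m/2}e^{\varepsilon m}$ with probability tending to 1.*

The crossover from linear cost thus occurs at $n\approx((1+\sqrt2)/2)^{m/2}\approx1.0987^m$. As $\rho\to1$, the optimal $\Lambda$ tends to 2.

Write $\mathrm{cap}(u,t)$ for the points $x$ of the sphere with $\langle x,u\rangle\ge t$, where $u$ is a unit vector. We use four standard facts.

1. For fixed $t\in[0,1)$, a cap has measure $(1-t^2)^{m/2}e^{o(m)}$. For fixed $t<0$, its measure tends to 1. Consequently $\mathrm{DMIN}^2\to2-2\rho$ in probability.
2. If $H$ is a fixed two-dimensional subspace, $d^2(Q,H)$ has the $\mathrm{Beta}((m-2)/2,1)$ distribution. So $P[d^2(Q,H)\le y]\le y^{(m-2)/2}$ for all $y\ge0$.
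3. A ball of radius $s<1$ meets the sphere inside some $\mathrm{cap}(u,\sqrt{1-s^2})$. Indeed, if $z$ is its center, its points on the sphere satisfy $2\langle x,z\rangle\ge1-s^2+\|z\|^2\ge2\|z\|\sqrt{1-s^2}$.
4. For fixed $\nu\in(0,1)$, a ball of radius $s$ can be covered by $\nu^{-m}e^{o(m)}$ balls of radius $\nu s$ (Rogers [10]).

The tree below uses nested coverings, as in successive refinement of Gaussian sources [11].

**Proof**

**Part 1:** We prove the lower bounds. Fix $\eta\in(0,1-\rho^2)$ with $t=\tau+\eta<\rho$. In case (a), also require $t<0$.

Let $S$ be the set of data points in $\mathrm{cap}(Q,t)$. With probability tending to 1, $|S|$ is at least half its mean and $\mathrm{DMIN}^2\ge2-2\rho-\eta$. Take a partition attaining COVER. By Lemma 1, the points of $S$ in any one group lie in a ball of squared radius
$$(2-2t)-(2-2\rho-\eta)=1-\rho^2-\eta .$$
By Fact 3 they lie in some $\mathrm{cap}(u,\sqrt{\rho^2+\eta})$.

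Choose $\rho'$ with $\rho<\rho'<\sqrt{\rho^2+\eta}$, and put $\zeta=\sqrt{\rho^2+\eta}-\rho'$. Fix a $\zeta$-net of the sphere with at most $(3/\zeta)^m$ points. Each cap above lies in $\mathrm{cap}(u',\rho')$ for a net point $u'$.

For some $\alpha>0$ and all large $m$, each net cap contains at most $e^{-\alpha m}$ data points in expectation. It contains $K$ or more with probability at most $e^{-K\alpha m}$. Fix an integer $K>\ln(3/\zeta)/\alpha$. By a union bound, with probability tending to 1 no net cap contains $K$ data points. Hence $\mathrm{COVER}\ge|S|/K$.

In case (a), $\mathbf E|S|=(1-o(1))n$. In case (b), $\mathbf E|S|=((1-t^2)/(1-\rho^2))^{m/2}e^{o(m)}$, and we take $\eta$ small. Both lower bounds follow.

**Part 2:** We build the tree. If $\tau=0$, a scan meets the bound, so assume $\tau>0$. Fix $\eta\in(0,\tau)$ and an integer $h\ge1$, and put
$$\sigma=\tau-\eta,\qquad\Lambda'=\frac{1-\sigma^2}{1-\rho^2}>1,\qquad\nu=(1-\rho^2)^{1/(2h)} .$$

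Apply Fact 4 recursively, starting from the unit ball, and assign each point of a cell to the first smaller ball that contains it. This gives nested partitions of the sphere with levels $0,\dots,h$, fixed before the data are drawn. Each cell has at most $\nu^{-m}e^{o(m)}$ children. Level $l\ge1$ has at most $\nu^{-lm}e^{o(m)}$ cells, each inside a cap $\mathrm{cap}(u,\sqrt{1-\nu^{2l}})$.

The nodes are the cells that contain data, so there are at most $(h+1)n$ of them. Their regions are the hulls of their data points. By Fact 1, a cell at level $h$ has at most $e^{o(m)}$ points in expectation. By Chernoff's bound and a union bound, with probability tending to 1 all these cells have at most $\nu^{-m}$ points.

We use best-first search [12]. It opens the closest pending node by testing its children or, at level $h$, fetching its points. It stops when all pending regions are farther than the best point found. It opens only nodes whose regions are within DMIN of $Q$, and each opening costs at most $\nu^{-m}e^{o(m)}$.

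**Part 3:** Consider a node at level $l\ge1$, inside $\mathrm{cap}(u,t)$, where $s=\nu^l$ and $t=\sqrt{1-s^2}$. For each of its data points $x$, fix a two-dimensional subspace $H_x$ containing $u$ and $x$, independently of $Q$. Write $Q=au+bv$, with $b\ge0$ and $v$ a unit vector orthogonal to $u$. Suppose that
$$b^2>\Lambda's^2,\qquad d^2(Q,H_x)>1-\sigma^2\ \text{ for every }x\text{ in the node}.\tag{5}$$
We show that the region has squared distance at least $2-2\rho+2\eta$ from $Q$.

Since $b\ge d(Q,H_x)$, we have $a^2<\sigma^2$. Put $x_1=\langle x,u\rangle\ge t$ and $x_2=\langle x,v\rangle$. Computing the Gram determinant of $u,x,Q$ in two ways gives
$$b^2(1-x_1^2-x_2^2)=(1-x_1^2)\,d^2(Q,H_x)\ge(1-x_1^2)(1-\sigma^2).$$
Hence $b^2x_2^2\le(1-x_1^2)(\sigma^2-a^2)\le s^2(\sigma^2-a^2)$. So the whole region satisfies the two linear inequalities
$$x_1\ge t,\qquad x_2\le w:=s\sqrt{\sigma^2-a^2}\,/\,b .$$

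By (5), $s<b$. This gives $t>|a|$ and $w\le s<b$. The squared distance from $Q$ to the region is therefore at least
$$(t-a)^2+(b-w)^2=1+(t^2+w^2)-2(at+bw).$$
By (5) and the Cauchy–Schwarz inequality,
$$t^2+w^2=1-\frac{s^2(1-\sigma^2)}{b^2}\ge\rho^2,\qquad at+bw=at+s\sqrt{\sigma^2-a^2}\le\sigma .$$
So the squared distance is at least $1+\rho^2-2\sigma=2-2\rho+2\eta$, as claimed.

**Part 4:** With probability tending to 1, $\mathrm{DMIN}^2<2-2\rho+2\eta$. Then every opened node other than the root violates (5). We count the violations at level $l$.

We have $b\ge d(Q,H)$ for any subspace $H$ containing $u$. By Fact 2, the expected number of nodes violating the first condition is at most
$$s^{-m}e^{o(m)}(\Lambda's^2)^{(m-2)/2}=\Lambda'^{\,m/2}e^{o(m)} .$$
Each data point belongs to one node of the level. So the expected number of nodes violating the second condition is at most
$$n(1-\sigma^2)^{(m-2)/2}=\Lambda'^{\,m/2}e^{o(m)} .$$

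Sum over the $h$ levels and apply Markov's inequality. With probability tending to 1,
$$\mathrm{COST}\le\Lambda'^{\,m/2}\,\nu^{-m}e^{\eta m}.$$
Since $\Lambda'\to\Lambda$ as $\eta\to0$, and $\nu\to1$ as $h\to\infty$, this proves the upper bound. ■
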